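# Inertia thresholds for forward–backward methods in vector optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the inertial forward–backward algorithm of Boţ and Grad for cone-convex vector optimization problems from a Hilbert space to a Banach space. Their convergence theorem is stated for the step size $1/L$ and nondecreasing inertial parameters below $1/9$. Under their completeness hypothesis and with the same step size, we prove that in a finite-dimensional decision space the iterates have finite length and converge to a weakly efficient solution for all inertial parameters in $[0,\beta]$ with $\beta<1/\sqrt2$. This constant is optimal. In an arbitrary Hilbert space we obtain weak convergence for $\beta<\sqrt{2/5}$ if the scalarizing functionals are order bounded, which is automatic for finitely many objectives, and for $\beta\le4/5$ if they are constant. A counterexample shows that without any restriction on the spaces or the functionals the original theorem fails. In that generality we prove convergence for nondecreasing inertial parameters and step sizes below $(1-3\beta)/L$, and show that this bound cannot be increased.

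**KEYWORDS** Vector optimization; inertial proximal algorithms; forward–backward algorithms; weakly efficient solutions; finite length

## 1. Introduction and preliminaries

Bonnel, Iusem and Svaiter [2] extended the proximal point method to vector optimization by confining each step to the current sublevel set of the objective. Boţ and Grad [1] added a forward step for a smooth summand and an inertial term; see [3] for a survey of such methods. The functional $z_n^*$ that scalarizes the $n$th subproblem may change freely with $n$. Their main result [1, Theorem 2.1] asserts weak convergence to a weakly efficient solution for the step size $\gamma=1/L$ and nondecreasing inertial parameters $\beta_n\le\beta<1/9$.

We investigate how much inertia this algorithm tolerates. Under the convexity and completeness hypotheses of [1], Theorem 2.1 gives weak convergence to a weakly efficient solution in the following cases.

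| Setting | Step size | Inertial parameters in $[0,\beta]$ |
|---|---|---|
| finite-dimensional decision space | $1/L$ | arbitrary, $\beta<1/\sqrt2$ |
| $(z_n^*)_n$ order bounded, e.g. finitely many objectives | $1/L$ | arbitrary, $\beta<\sqrt{2/5}$ |
| $(z_n^*)_n$ constant | $1/L$ | arbitrary, $\beta\le4/5$ |
| no restriction | $<(1-3\beta)/L$ | nondecreasing |

In the first case the iterates also have finite length. In all cases we obtain an $O(1/n)$ estimate for the objective values. Rates in the presence of both inertia and varying functionals were left as a question in [1, Section 5]. The bounds in the first and last rows cannot be increased. The example for the last row also shows that [1, Theorem 2.1] is false as stated, so some restriction of the setting is unavoidable at the step size $1/L$.

We know of no later enlargement of the parameter range for this algorithm. For finitely many objectives, the accelerated methods in [4–7] attain rates $O(1/n^2)$ or better, and convergence of their iterates is proved in [5,6]. They use prescribed momentum rules and weights determined by an auxiliary problem, so they do not cover freely chosen functionals.

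For a single objective and without the sublevel constraint, the standard condition for the same inertial step is $\gamma L<2(1-\beta)$ (cf. [8]), which means $\beta<1/2$ at $\gamma=1/L$. Our finite-dimensional condition is $\gamma L<2(1-\beta^2)$. This is also the limit, as the modulus of strong convexity vanishes, of the region found in [9, Theorem 4] for the heavy ball method on one smooth strongly convex function. Our planar counterexample follows the idea of Goujaud, Taylor and Dieuleveut [10] of making that method cycle on a regular polygon.

The treatment of inertial Fejér inequalities below is due to Alvarez and Attouch [11]. The length estimate is motivated by the rectifiability of self-contracted curves [12–14], which Böhm and Daniilidis [15] applied to the scalar proximal gradient method. Inertial sequences need not be self-contracted, so we give a direct proof.

Throughout, $X$ is a real Hilbert space, $Y\ne\{0\}$ is a real Banach space, not necessarily separable, and $C\subseteq Y$ is a pointed closed convex cone with $\operatorname{int}C\neq\emptyset$. Its dual cone is $C^*$, and $y\le_Cy'$ means $y'-y\in C$. We adjoin to $Y$ a greatest element $\infty_C$, on which every $z^*\in C^*$ takes the value $+\infty$. We consider

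$$(VP)\qquad \operatorname*{WMin}_{x\in X}\,H(x),\qquad H=F+G,$$

under the following standing hypotheses, which are those of [1].

- $F:X\to Y$ is $C$-convex and Fréchet differentiable, with an $L$-Lipschitz continuous derivative, where $L>0$.
- $G:X\to Y\cup\{\infty_C\}$ is proper, $C$-convex and positively $C$-lower semicontinuous. That is, $\langle z^*,G(\cdot)\rangle$ is proper, convex and lower semicontinuous for all $z^*\in C^*\setminus\{0\}$.

A point $\bar x\in\operatorname{dom}G$ is *weakly efficient*, written $\bar x\in\mathcal{WE}(VP)$, if no $x\in\operatorname{dom}G$ satisfies $H(\bar x)-H(x)\in\operatorname{int}C$. We put

$$\sigma(y)=\inf\{\langle z^*,y\rangle:z^*\in C^*,\ \|z^*\|=1\}.$$

This function is nondecreasing with respect to $\le_C$, nonnegative exactly on $C$, and positive on $\operatorname{int}C$.

For $z^*\in C^*$ of norm one, $\langle z^*,F(\cdot)\rangle$ is convex and has an $L$-Lipschitz continuous gradient. We use two classical results.

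**Lemma 1.1** (cf. [16, Theorem 18.15]): *If $f:X\to\mathbb R$ is convex with an $L$-Lipschitz continuous gradient, then for all $x,y\in X$*

$$\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac L2\|y-x\|^2.$$

**Lemma 1.2** (Opial [17]): *Let $\emptyset\ne S\subseteq X$. If $(\|x_n-x\|)_n$ converges for each $x\in S$ and all weak sequential cluster points of $(x_n)_n$ lie in $S$, then $(x_n)_n$ converges weakly to a point of $S$.*

## 2. Inertial forward–backward algorithm

We state the method of [1] with a general step size.

**Algorithm 1:** *Take $x_0\in X$, $x_1\in\operatorname{dom}G$, $\gamma>0$, $\beta\in[0,1)$, $(\beta_n)_n\subseteq[0,\beta]$ and $(z_n^*)_n\subseteq C^*$ with $\|z_n^*\|=1$. Write $f_n=\langle z_n^*,F(\cdot)\rangle$ and $g_n=\langle z_n^*,G(\cdot)\rangle$.*

1. *Set $n=1$.*
2. *Stop if $x_n\in\mathcal{WE}(VP)$.*
3. *With $\Omega_n=\{x\in X:H(x)\le_CH(x_n)\}$, compute*
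$$x_{n+1}=\operatorname*{argmin}_{x\in\Omega_n}\Big\{g_n(x)+\frac1{2\gamma}\big\|x-x_n-\beta_n(x_n-x_{n-1})+\gamma\nabla f_n(x_n)\big\|^2\Big\}.$$
4. *Increase $n$ by one and return to Step 2.*

Each $\Omega_n$ is an intersection of sublevel sets of lower semicontinuous convex functions, so it is closed and convex. Since $x_n\in\Omega_n\subseteq\operatorname{dom}G$, the minimizer in Step 3 exists and is unique. Moreover, $\Omega_{n+1}\subseteq\Omega_n$. We set $\Omega=\bigcap_{n\ge1}\Omega_n$.

**Remark 1:** In [1], $\gamma=1/L$ and Step 3 asks for a weakly efficient solution of a vector subproblem. The solution selected and analysed in the proof of [1, Theorem 2.1] is the minimizer above. Requiring $x_1\in\operatorname{dom}G$ costs at most a shift of the index.

**Remark 2:** The $C$-completeness hypothesis of [1,2] requires every $C$-nonincreasing sequence of objective values issuing from the initial value to have a lower bound in $H(X)$. We need only its consequence $\Omega\ne\emptyset$. This is also necessary for convergence, because every weak sequential cluster point of $(x_n)_n$ lies in $\Omega$. In particular, $\Omega=\emptyset$ forces $\|x_n\|\to+\infty$.

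**Definition 2.1:** The sequence $(z_n^*)_n$ is *order bounded* if there is $w^*\in C^*$ with $w^*-z_n^*\in C^*$ for all $n$.

This holds if the sequence takes finitely many values. It holds for every normalized sequence if $\operatorname{int}C^*\ne\emptyset$, and hence whenever $\dim Y<+\infty$.

**Theorem 2.1:** *Let Algorithm 1 generate an infinite sequence $(x_n)_n$ with $\Omega\ne\emptyset$. Assume one of the following.*

*(i) $\dim X<+\infty$ and $\gamma L<2(1-\beta^2)$.*

*(ii) $(z_n^*)_n$ is order bounded, $\gamma L\le1$ and $\beta<\sqrt{2/5}$.*

*(iii) $(z_n^*)_n$ is constant, $\gamma L\le1$ and $\beta\le4/5$.*

*(iv) $(\beta_n)_n$ is nondecreasing and $\gamma L<1-3\beta$.*

*Then $Q:=\sum_{n\ge1}\|x_n-x_{n-1}\|^2<+\infty$ and $(x_n)_n$ converges weakly to a weakly efficient solution to $(VP)$. For all $x\in\operatorname{dom}G$ and $n\ge1$,*

$$\sigma\big(H(x_{n+1})-H(x)\big)\le\frac{10\big(\max\{\|x_0-x\|^2,\|x_1-x\|^2\}+Q\big)}{(1-\beta)\gamma n}.\tag{1}$$

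*In case (i), moreover, $\sum_{n\ge1}\|x_n-x_{n-1}\|<+\infty$.*

The proof requires three auxiliary statements. We write $h_n=f_n+g_n$ and

$$d_n=x_n-x_{n-1},\qquad v_n=d_{n+1}-\beta_nd_n,\qquad\varphi_n(x)=\tfrac12\|x_n-x\|^2,$$

$$\theta_n(x)=\varphi_n(x)-\varphi_{n-1}(x)=\langle d_n,x_n-x\rangle-\tfrac12\|d_n\|^2,$$

omitting the argument $x$ when it is fixed. Thus

$$\langle v_n,x_{n+1}-x\rangle=\theta_{n+1}-\beta_n\theta_n+\tfrac12\|d_{n+1}\|^2-\tfrac{\beta_n}2\|d_n\|^2-\beta_n\langle d_n,d_{n+1}\rangle.\tag{2}$$

For integers $0\le a\le b$ let

$$\ell(a,b)=\sum_{k=a+1}^b\|d_k\|,\qquad Q(a,b)=\sum_{k=a+1}^b\|d_k\|^2,\qquad\delta(a,b)=\operatorname{diam}\{x_a,\dots,x_b\}.$$

**Lemma 2.1:** *Put $D_n(x)=\gamma\big(f_n(x)-f_n(x_n)-\langle\nabla f_n(x_n),x-x_n\rangle\big)$. For $n\ge1$ and $x\in\Omega_n$, the iterates of Algorithm 1 satisfy*

$$\gamma\big(h_n(x_{n+1})-h_n(x)\big)+\langle v_n,x_{n+1}-x\rangle\le D_n(x_{n+1})-D_n(x)\le\frac{\gamma L}2\|d_{n+1}\|^2\tag{3}$$

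*and*

$$\gamma\big(h_n(x_{n+1})-h_n(x)\big)+\theta_{n+1}-\beta_n\theta_n\le\frac{\gamma L-1+\beta_n}2\|d_{n+1}\|^2+\beta_n\|d_n\|^2.\tag{4}$$

**Proof:** The optimality condition in Step 3 gives

$$\gamma\big(g_n(x_{n+1})-g_n(x)\big)\le\langle v_n+\gamma\nabla f_n(x_n),x-x_{n+1}\rangle.$$

Adding $\gamma(f_n(x_{n+1})-f_n(x))$ yields the first inequality in (3). The second follows from Lemma 1.1. Inserting (2) and using $2\langle d_n,d_{n+1}\rangle\le\|d_n\|^2+\|d_{n+1}\|^2$ gives (4). □

Call a sequence $(x_n)_{n\ge0}$ *admissible* if $x_1\in\operatorname{dom}G$ and, for all $n\ge1$, one has $x_{n+1}\in\Omega_n$ and

$$\gamma\big(h_n(x_{n+1})-h_n(x)\big)+\theta_{n+1}(x)-\beta_n\theta_n(x)\le\|d_n\|^2+\|d_{n+1}\|^2\quad\forall x\in\Omega_{n+1}.\tag{5}$$

The first term in (5) is nonnegative. By (4), Algorithm 1 generates admissible sequences whenever $\gamma L\le2$.

**Lemma 2.2:** *Let $(x_n)_n$ be admissible.*

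*(a) If $0\le a<b$, $x\in\Omega_b$ and $\|x_a-x\|,\|x_{a+1}-x\|\le R$, then*

$$\sum_{k=a+1}^b|\theta_k(x)|\le\frac4{1-\beta}\big(R^2+Q(a,b)\big).\tag{6}$$

*(b) If $\Omega\neq\emptyset$ and $Q<+\infty$, then (1) holds and $(x_n)_n$ converges weakly to a point of $\mathcal{WE}(VP)$.*

**Proof:** (a) Let $T=\sum_{k=a+1}^b[\theta_k]_+$, where $[t]_+=\max\{t,0\}$. By (5),

$$[\theta_{n+1}]_+\le\beta[\theta_n]_++\|d_n\|^2+\|d_{n+1}\|^2\qquad(a<n<b).$$

Hence $(1-\beta)T\le[\theta_{a+1}]_++2Q(a,b)\le R^2/2+2Q(a,b)$. The sum in (6) equals $2T+\varphi_a-\varphi_b\le2T+R^2/2$, which proves (6).

(b) To prove (1), we may assume that its left-hand side $s$ is positive. Then $x\in\Omega_{n+1}$, and $h_k(x_{k+1})-h_k(x)\ge h_k(x_{n+1})-h_k(x)\ge s$ for $1\le k\le n$. Summing (5) gives

$$\gamma ns\le2\sum_{k=1}^{n+1}|\theta_k(x)|+2Q,$$

and (1) follows from (6).

For $x\in\Omega$, (6) shows that $(\varphi_n(x))_n$ has bounded variation, so it converges. By Remark 2 and Lemma 1.2, $(x_n)_n$ converges weakly to some $\bar x\in\Omega$. For every $x\in\operatorname{dom}G$ and every $n$ we have $\sigma(H(\bar x)-H(x))\le\sigma(H(x_{n+1})-H(x))$. Thus (1) gives $\sigma(H(\bar x)-H(x))\le0$, and so $\bar x\in\mathcal{WE}(VP)$. □

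The next statement is the main tool in finite dimension. Its hypothesis says that a step either contracts, or separates a point of the preceding segment from all later iterates.

**Proposition 2.1:** *Let $N=\dim X<+\infty$ and let $(x_n)_n$ be admissible. Suppose that there are $q\in(0,1)$, $c>0$ and points $y_n\in[x_{n-1},x_n]$ such that*

$$\|d_{n+1}\|\le\max\big\{q\|d_n\|,\ c\operatorname{dist}(y_n,\Omega_{n+1})\big\}\qquad\forall n\ge1.\tag{7}$$

*Then there is $M=M(N,\beta,q,c)$ with $\ell(a,b)\le M\delta(a,b)$ for all $a\le b$. If also $\Omega\ne\emptyset$, then $\sum_n\|d_n\|<+\infty$.*

**Proof:** *Step 1: there are few large steps.* We show that for each $\varepsilon>0$ there is $K_\varepsilon=K(\varepsilon,N,q,c)$ such that, for all $R>0$,

$$\delta(a,b)\le R\quad\Longrightarrow\quad Q(a,b)\le\varepsilon R\,\ell(a,b)+K_\varepsilon R^2.\tag{8}$$

Call $k\in\{a+1,\dots,b\}$ *large* if $\|d_k\|>\varepsilon R$. The other indices contribute at most $\varepsilon R\,\ell(a,b)$ to $Q(a,b)$.

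Call a large index $k$ *leading* if $k=a+1$ or $\|d_k\|>q\|d_{k-1}\|$. A large index that is not leading is preceded by a large index. The large indices therefore split into runs, each beginning with a leading index, along which the step lengths contract by the factor $q$. Each run contributes at most $R^2/(1-q^2)$.

If $k\ge a+2$ is leading, then (7) gives $\operatorname{dist}(y_{k-1},\Omega_k)>\varepsilon R/c$. On the other hand, $y_{l-1}\in[x_{l-2},x_{l-1}]\subseteq\Omega_k$ for $l\ge k+2$. So the points $y_{k-1}$ belonging to leading indices $k\ge a+2$ of one parity are more than $\varepsilon R/c$ apart. They lie in the ball of radius $R$ about $x_a$, and comparing volumes shows that there are at most $(1+2c/\varepsilon)^N$ of them. This proves (8) with

$$K_\varepsilon=\frac{1+2(1+2c/\varepsilon)^N}{1-q^2}.$$

*Step 2: an induction over subspaces.* For a subspace $W$ with orthogonal projector $P_W$, put $\ell_W(a,b)=\sum_{k=a+1}^b\|P_Wd_k\|$. We prove by downward induction on $j$ that

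$$\ell(a,b)\le M_j\big(\delta(a,b)+\ell_W(a,b)\big)\quad\text{whenever }a\le b\text{ and }\dim W=j,\tag{9}$$

where $M_j$ depends only on $j,N,\beta,q,c$. For $j=N$ take $M_N=1$. The case $j=0$ is the first assertion of the proposition.

Assume (9) for $j+1$ and fix $W$ of dimension $j$. Call a pair $b<b'$ *steep* if $\ell_W(b,b')<\delta(b,b')/2$. We claim that there is $M'$, depending only on $j,N,\beta,q,c$, with the following property. If $(b,b')$ is steep, $\rho=\delta(b,b')$, $a\le b$ and $\delta(a,b)\le2\rho$, then

$$\ell(a,b)\le M'\big(\rho+\ell_W(a,b)\big).\tag{10}$$

We may assume $a<b$. Choose $y,y'\in\{x_b,\dots,x_{b'}\}$ with $\|y-y'\|=\rho$. Then $\|P_W(y-y')\|<\rho/2$, so $w=P_{W^\perp}(y-y')$ has norm at least $\rho/2$. For $W'=W+\mathbb Rw$ it follows that

$$\|P_{W'}d_k\|\le\|P_Wd_k\|+\frac{|\langle d_k,w\rangle|}{\|w\|}\le2\|P_Wd_k\|+\frac2\rho|\langle d_k,y-y'\rangle|.$$

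Here $\langle d_k,y-y'\rangle=\theta_k(y')-\theta_k(y)$. Both $y$ and $y'$ belong to $\Omega_b$ and lie within distance $3\rho$ of $x_a,\dots,x_b$. By (6) with $R=3\rho$ and (8) with $R=2\rho$,

$$\ell_{W'}(a,b)\le2\ell_W(a,b)+\frac{16}{1-\beta}\big((9+4K_\varepsilon)\rho+2\varepsilon\,\ell(a,b)\big).$$

Insert this into (9) for $W'$ and take $\varepsilon=(1-\beta)/(64M_{j+1})$. The coefficient of $\ell(a,b)$ on the right is then $1/2$, and (10) follows.

*Step 3: completing the induction.* Given any $a<b$, we construct indices $b=b_0>b_1>\dots>b_r=a$, writing $\delta_i=\delta(b_i,b_{i-1})$. Put $b_1=b-1$ and proceed as follows while $b_i>a$.

- If $(b_i,b_{i-1})$ is not steep, put $b_{i+1}=b_i-1$.
- If it is steep, let $b_{i+1}$ be the largest $k\in\{a,\dots,b_i-1\}$ with $\delta(k,b_i)>2\delta_i$. If there is no such $k$, put $b_{i+1}=a$.

We have $\ell(b_1,b_0)=\delta_1$ and, for $1\le i<r$,

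$$\ell(b_{i+1},b_i)\le\delta_{i+1}+M'\big(\delta_i+\ell_W(b_{i+1},b_i)\big).$$

Indeed, the first step of this block has length at most $\delta_{i+1}$. Further steps occur only when $(b_i,b_{i-1})$ is steep, and then (10) applies to them because $\delta(b_{i+1}+1,b_i)\le2\delta_i$. With $S=\sum_{i=1}^r\delta_i$ we obtain

$$\ell(a,b)\le(1+M')S+M'\ell_W(a,b).$$

If $(b_i,b_{i-1})$ is not steep, then $\delta_i\le2\ell_W(b_i,b_{i-1})$. If it is steep and $i\le r-2$, then $\delta_i\le\delta_{i+1}/2$. The last two terms of $S$ are each at most $\delta(a,b)$. Hence $S\le2\ell_W(a,b)+S/2+2\delta(a,b)$, that is, $S\le4(\ell_W(a,b)+\delta(a,b))$. This proves (9) with $M_j=4+5M'$.

*Step 4: boundedness.* Let $\tilde x\in\Omega$ and $R_n=\max_{k\le n}\|x_k-\tilde x\|$. Since $\ell(0,n)\le2MR_n$, it remains to exclude $R_n\to+\infty$. Suppose that this happens.

We first show that $\operatorname{dist}(x_n,\Omega)=o(R_n)$. Otherwise there is a subsequence along which $\operatorname{dist}(x_n,\Omega)/R_n$ stays away from zero, $t_n=\|x_n-\tilde x\|\to+\infty$, and $(x_n-\tilde x)/t_n$ converges to some $u$. For fixed $t\ge0$ and $m\ge1$, convexity gives $\tilde x+t(x_n-\tilde x)/t_n\in\Omega_m$ for all large $n$ in this subsequence. Hence $\tilde x+tu\in\Omega$ for all $t\geq0$. But then $\operatorname{dist}(x_n,\Omega)\le\|x_n-\tilde x-t_nu\|=o(R_n)$ along the subsequence, a contradiction.

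By convexity, $\operatorname{dist}(y_n,\Omega_{n+1})\le\operatorname{dist}(y_n,\Omega)=o(R_n)$. By (7), the number $\alpha=\limsup_n\|d_n\|/R_n\le2$ satisfies $\alpha\le q\alpha$, so $\alpha=0$. As $(R_n)_n$ is nondecreasing and unbounded, $\max_{k\le n}\|d_k\|=o(R_n)$. Therefore

$$Q(0,n)\le\ell(0,n)\max_{k\le n}\|d_k\|=o(R_n^2).$$

Now (6) yields $R_n^2/2\le\varphi_0(\tilde x)+\sum_{k=1}^n|\theta_k(\tilde x)|=O(1)+o(R_n^2)$, which is impossible. □

**Proof of Theorem 2.1:** In all four cases $\gamma L\le2$, so the sequence is admissible. By Lemma 2.2(b), it suffices to prove finite length in case (i) and $Q<+\infty$ in the other cases. Fix $\tilde x\in\Omega$.

*Case (i).* Choose $q\in(\beta,1)$ with $m:=1-\gamma L/2-\beta^2/q^2>0$, and put $y_n=x_n-\beta_nd_n\in[x_{n-1},x_n]$. Then

$$\langle v_n,x_{n+1}-y_n\rangle=\|d_{n+1}\|^2-\beta_n^2\|d_n\|^2.$$

For $x\in\Omega_{n+1}$, (3) therefore gives

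$$\langle v_n,x-y_n\rangle\ge\Big(1-\frac{\gamma L}2\Big)\|d_{n+1}\|^2-\beta^2\|d_n\|^2.$$

If $\|d_{n+1}\|>q\|d_n\|$, the right-hand side is at least $m\|d_{n+1}\|^2$, while $\|v_n\|\le2\|d_{n+1}\|$. Hence $\|x-y_n\|\ge m\|d_{n+1}\|/2$. So (7) holds with $c=2/m$, and Proposition 2.1 applies.

*Cases (ii) and (iii).* In both cases $(z_n^*)_n$ has an order bound $w^*$. The nonnegative numbers $\Delta_n=\gamma(h_n(x_n)-h_n(x_{n+1}))$ satisfy $\Delta_n\le\gamma\langle w^*,H(x_n)-H(x_{n+1})\rangle$, so

$$\sum_{n\ge1}\Delta_n\le\gamma\langle w^*,H(x_1)-H(\tilde x)\rangle<+\infty.\tag{11}$$

In case (ii) set $\eta=0$ and $\tau=1/2$. In case (iii) set $\eta=1$ and $\tau=2/5$, and assume without loss of generality that $\beta=4/5$. Put

$$B_n=D_n(x_{n+1})\ge0,\qquad p_n=\nabla D_n(x_{n+1}),\qquad s_n=\eta\tau\beta_n,\qquad s=\eta\tau\beta<1.$$

Since $\nabla D_n$ is $1$-Lipschitz continuous and $D_n(x_n)=0$, Lemma 1.1 gives

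$$B_n\le\langle p_n,d_{n+1}\rangle-\tfrac12\|p_n\|^2.\tag{12}$$

The number $D_n(x_{n+2})-D_n(x_{n+1})-\langle p_n,d_{n+2}\rangle$ is nonnegative, and it equals $B_{n+1}$ when $f_{n+1}=f_n$. Using (3) at $x=x_n$ and at the later iterate $x=x_{n+2}\in\Omega_{n+1}$, we get

$$\langle v_n,d_{n+1}\rangle\le B_n+\Delta_n,\qquad-\langle v_n,d_{n+2}\rangle\le-\langle p_n,d_{n+2}\rangle-\eta B_{n+1}.\tag{13}$$

Abbreviate $u=\beta_nd_n$, $d=d_{n+1}$ and $w=\beta_{n+1}d_{n+2}$. Adding $\tau\beta_{n+1}$ times the second inequality in (13) to the first gives

$$\langle d-u,d-\tau w\rangle\le\big[(1-s_n)B_n-\tau\langle p_n,w\rangle\big]+s_nB_n-s_{n+1}B_{n+1}+\Delta_n.$$

By (12) and maximization over $p_n$, the bracket is at most

$$\frac{\|(1-s_n)d-\tau w\|^2}{2(1-s_n)}\le\frac{1-s_n}2\|d\|^2-\tau\langle d,w\rangle+\frac{\tau^2}{2(1-s)}\|w\|^2.$$

Expanding $\frac\tau2\|u-\frac1{2\tau}d+w\|^2\ge0$ shows that

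$$\tau\langle u,w\rangle\ge\frac12\langle u,d\rangle+\frac12\langle d,w\rangle-\frac\tau2\big(\|u\|^2+\|w\|^2\big)-\frac1{8\tau}\|d\|^2.$$

With $K=\frac\tau2+\frac{\tau^2}{2(1-s)}$, the last three displays combine to

$$\Big(\frac{1+s_n}2-\frac1{8\tau}\Big)\|d\|^2-\frac\tau2\|u\|^2-K\|w\|^2+\frac{\langle d,w\rangle-\langle u,d\rangle}2\le s_nB_n-s_{n+1}B_{n+1}+\Delta_n.$$

This can be written as

$$E_{n+1}-E_n+m_n\|d_{n+1}\|^2\le\Delta_n,\tag{14}$$

where

$$E_n=\frac{\beta_n}2\langle d_n,d_{n+1}\rangle+s_nB_n+\frac\tau2\beta_n^2\|d_n\|^2-K\beta_n^2\|d_{n+1}\|^2,$$

$$m_n=\frac{1+s_n}2-\frac1{8\tau}-\frac\tau2\beta_{n+1}^2-K\beta_n^2.$$

In case (ii), $K=3/8$ and $m_n\ge(2-5\beta^2)/8>0$. In case (iii), $K=27/85<1/3$, and concavity in $\beta_n\in[0,4/5]$ gives

$$m_n\ge\frac3{16}-\frac{16}{125}+\frac{\beta_n}5-\frac{\beta_n^2}3\ge\frac3{16}-\frac{16}{125}-\frac4{75}=\frac{37}{6000}.$$

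In both cases $K\beta^2<1/4$. The first inequality in (13), together with $B_n\le\frac12\|d_{n+1}\|^2$, gives $\beta_n\langle d_n,d_{n+1}\rangle\ge\frac12\|d_{n+1}\|^2-\Delta_n$. Hence $E_n\ge-\Delta_n/2$. Summing (14) and using (11) yields $Q<+\infty$.

*Case (iv).* Here the argument of [11] applies. Take $x=\tilde x$ and $\mu_n=\varphi_n-\beta_n\varphi_{n-1}+\beta_n\|d_n\|^2$. By (4) and the monotonicity of $(\beta_n)_n$,

$$\mu_{n+1}-\mu_n\le-\tfrac12(1-3\beta-\gamma L)\|d_{n+1}\|^2.$$

Thus $\varphi_n\le\beta\varphi_{n-1}+\mu_1$, so $(\varphi_n)_n$ is bounded. Then $\mu_n\ge-\beta\varphi_{n-1}$ is bounded below, and summation gives $Q<+\infty$. □

**Remark 3:** For $Y=\mathbb R^m$ with the maximum norm and $C=\mathbb R^m_+$, the left-hand side of (1) is $\min_i(H_i(x_{n+1})-H_i(x))$. Its supremum over $x$ is the merit function used in [4–6]. Only points $x\in\Omega_1$ matter for this supremum, so the merit function is $O(1/n)$ when $\Omega_1$ is bounded.

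**Remark 4:** For $\gamma=1/L$ and $0<\beta<1/9$, Theorem 2.1 leaves out only the situation in which $\dim X=+\infty$ and $(z_n^*)_n$ is not order bounded. Proposition 4.2 shows that convergence can fail there. In the proof of [1, Theorem 2.1], a term $-\frac12\|\tilde x-x_{n+1}\|^2$ is dropped from the left-hand side of an inequality on the way to formula (2) of that paper. Our proofs do not use that formula.

## 3. Alternative inertial forward–backward algorithm

The second inertial method of Boţ and Grad [1, Algorithm 3] evaluates the gradient at the extrapolated point. Its convergence is also stated for nondecreasing inertial parameters below $1/9$, in [1, Theorem 3.1].

**Algorithm 2:** *Proceed as in Algorithm 1, with $\nabla f_n(x_n+\beta_n(x_n-x_{n-1}))$ in place of $\nabla f_n(x_n)$.*

In the following two settings it admits every $\beta<1$, as its scalar counterpart does (cf. [18]).

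**Theorem 3.1:** *Let $\gamma L\le1$ and $\beta<1$, and let Algorithm 2 generate an infinite sequence $(x_n)_n$ with $\Omega\ne\emptyset$. Assume that $\dim X<+\infty$ or that $(z_n^*)_n$ is order bounded. Then $Q<+\infty$, estimate (1) holds, and $(x_n)_n$ converges weakly to a weakly efficient solution to $(VP)$. If $\dim X<+\infty$, the sequence has finite length.*

**Proof:** Linearizing $f_n$ at $x_n+\beta_nd_n$ in the proof of (3) gives

$$\gamma\big(h_n(x_{n+1})-h_n(x)\big)+\langle v_n,x_{n+1}-x\rangle\le\tfrac12\|v_n\|^2\qquad\forall x\in\Omega_n.\tag{15}$$

By (2), the left-hand side of (5) is at most $\frac12(\beta_n+\beta_n^2)\|d_n\|^2$, so the sequence is admissible. Inequality (15) is equivalent to

$$\tfrac12\big(\|d_{n+1}\|^2-\beta_n^2\|d_n\|^2\big)\le\langle v_n,x-x_n\rangle+\gamma\big(h_n(x)-h_n(x_{n+1})\big).$$

If $(z_n^*)_n$ is order bounded, take $x=x_n$. Then $\|d_{n+1}\|^2\le\beta^2\|d_n\|^2+2\Delta_n$, and (11) gives $Q<+\infty$.

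If $\dim X<+\infty$, take $x\in\Omega_{n+1}$ and $q\in(\beta,1)$. As in case (i) above, (7) holds with $y_n=x_n$ and $c=4/(1-\beta^2/q^2)$, so Proposition 2.1 gives finite length.

In both cases Lemma 2.2(b) completes the proof. □

**Remark 5:** The choice $\beta_n\equiv1$ cannot be allowed. Take $X=\mathbb R^2$, $Y=\mathbb R$, $C=\mathbb R_+$, $F=0$, $G(s,t)=t^2$, $\gamma=L=1$, $x_0=(0,1)$ and $x_1=(1,1)$. Then $x_n=(n,t_n)$, where $t_{n+1}$ is the projection of $(2t_n-t_{n-1})/3$ onto $[-|t_n|,|t_n|]$. One finds $t_2=1/3$ and $t_3=t_4=-1/9$, hence $t_{n+3}=-t_n/9$. The algorithm never stops and the iterates are unbounded.

## 4. Sharpness of the parameter bounds

Both examples use the Huber function $\psi$, given by $\psi(t)=t^2/2$ for $|t|\le1$ and $\psi(t)=|t|-1/2$ otherwise. It is convex and $\psi'$ is $1$-Lipschitz continuous. We call a problem *complete* if every $C$-nonincreasing sequence in $H(\operatorname{dom}G)$ has a lower bound in this set. The completeness hypothesis of [1] then holds for every starting point.

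**Proposition 4.1:** *There is a complete problem with $X=Y=\mathbb R^2$, $C=\mathbb R^2_+$ and $G=0$ with the following property. For suitable $x_0,x_1$ and $(z_n^*)_n$, Algorithm 1 with $\gamma=1/L$ and any $\beta_n\ge1/\sqrt2$ cycles through eight points, none of which is weakly efficient.*

**Proof:** Give $Y$ the maximum norm. Let $U$ be the rotation of $X$ by $\pi/4$, and put

$$f(s,t)=\psi(s)+\psi(t),\qquad F=(f,\ f\circ U^{-1}).$$

Then $L=1$. The problem is complete because $F\ge_CF(0)=0$.

Take $z_n^*=(1,0)$ for odd $n$ and $z_n^*=(0,1)$ for even $n$. As $f\circ U^2=f$, we have $f_n=f\circ U^{1-n}$. With $b=1+\sqrt2$ define $x_n=U^{n-1}(b,-1)$, so that

$$x_0=(1,-b),\qquad x_1=(b,-1),\qquad x_2=(b,1).$$

These points run through the vertices of a regular octagon, and $F(x_n)=(b,b)$ for all $n$. Thus no $x_n$ is weakly efficient, and all $\Omega_n$ equal the same $U$-invariant set $\Omega$.

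By symmetry it suffices to verify Step 3 for $n=1$. We have

$$x_1+\beta_1(x_1-x_0)-\nabla f(x_1)=x_2+(\sqrt2\beta_1-1)(1,1).$$

Since $f\le f(x_2)$ on $\Omega$, the vector $\nabla f(x_2)=(1,1)$ is normal to $\Omega$ at $x_2$. For $\beta_1\ge1/\sqrt2$, the projection of the displayed point onto $\Omega$ is therefore $x_2$. □

For $\beta_n\in[1/\sqrt2,4/5]$ the failure is caused by the change of scalarization, since Theorem 2.1(iii) gives convergence for every fixed functional.

**Proposition 4.2:** *Let $\beta\in(0,1)$ and $\gamma,L>0$ satisfy $\gamma L>1-3\beta$. There is a complete problem, with $X$ and $Y$ separable, on which Algorithm 1 with $\beta_n\equiv\beta$ and suitable $x_0,x_1$ and $(z_n^*)_n$ generates an infinite bounded sequence that does not converge weakly. In particular, this happens for $\gamma=1/L$ and every $\beta\in(0,1/9)$.*

**Proof:** By rescaling the objective we may assume $\gamma=1$. Fix $\lambda$ with

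$$\max\{0,1-3\beta\}<\lambda<\min\{L,1-\beta\}.$$

We first construct the sequence, and then a problem that generates it.

*Step 1: a stationary sequence.* Let $(\mathbf e_j)_j$ be the standard basis of $\ell^2(\mathbb Z)$ and let $S\mathbf e_j=\mathbf e_{j-1}$. For $r\in(0,1)$, to be chosen below, put

$$w_n=\nu(I-rS)^{-2}\mathbf e_n=\nu\sum_{j\ge0}(j+1)r^j\mathbf e_{n-j},\qquad s=\frac{1-r^2}{1+r^2},\qquad\varepsilon=\frac{(1-r)^2}{1+r^2},$$

where $\nu>0$ makes $\|w_n\|=1$. The linear functionals $\chi_k(w)=\nu^{-1}\langle(I-rS)^2w,\mathbf e_k\rangle$ are uniformly bounded. They satisfy $\chi_k(w_k)=1$ and $\chi_k(w_n)=0$ for $n\ne k$.

Summing the series gives

$$\varrho_k:=\langle w_n,w_{n+k}\rangle=r^k(1+sk)\qquad(k\ge0).$$

Note that $1-\varrho_1=\varepsilon$, $1-\varrho_1^2=s^2$, $1-r\varrho_1=s$ and $\varrho_k-\varrho_{k+1}=\varepsilon r^k(1+(1+r)k)$. Define

$$u_n=\frac{w_{n+1}-\varrho_1w_n}s,\qquad\omega_n=w_{n+1}-w_n-\beta(w_n-w_{n-1}).$$

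Then $\|u_n\|=1$ and $\langle u_n,w_n\rangle=0$. For $k\ge0$,

$$\langle u_n,w_{n+1+k}\rangle=s(k+1)r^k,\qquad\langle\omega_n,w_{n+1+k}\rangle=\varepsilon r^k(A+Bk),$$

where $A=1-\beta r(2+r)$ and $B=(1+r)(1-\beta r)$.

As $r\uparrow1$ we have $s^2/\varepsilon\to2$, $A\to1-3\beta$ and $B\to2(1-\beta)$. We can therefore fix $r$ such that

$$m:=\tfrac12\lambda s^2-\varepsilon A>0\qquad\text{and}\qquad\lambda s^2\le\varepsilon B.$$

On $X=\ell^2(\mathbb Z)\times\mathbb R$ define $f_n(w,t)=\lambda s^2\psi(\langle u_n,w\rangle/s)$ for $n\ge1$. These functions are convex with $\lambda$-Lipschitz continuous gradients. Both $f_n$ and $\nabla f_n$ vanish at $0$ and at every point $(w_n,t)$. Convexity of $\psi$ gives $\psi((k+1)r^k)\le r^k\psi(k+1)=r^k(k+\frac12)$. Hence

$$f_n(w_{n+1+k},t)-\langle\omega_n,w_{n+1+k}\rangle\le r^km\quad(k\ge0),\qquad\text{with equality for }k=0.\tag{16}$$

*Step 2: the iterates and the nonsmooth terms.* Choose $\tau>0$ with $8\tau^2=(1-r)m$, and put

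$$x_n=(w_n,(-1)^n\tau)\qquad(n\ge0).$$

This sequence is bounded and does not converge weakly. We have $v_n=(\omega_n,\,2(1+\beta)(-1)^{n+1}\tau)$.

Let $a_n(x)=f_n(x)-\langle v_n,x\rangle$ and $m'=m-2(1+\beta)\tau^2>0$. By (16),

$$a_n(x_{n+1})=m',\qquad a_n(x_k)\le rm+4\tau^2=m-4\tau^2\le m'\quad(k\ge n+2).$$

Put $M=\sup_{n\ge1,\,k\ge0}a_n(x_k)\in[m',+\infty)$ and

$$c_{n,k}=\begin{cases}M-a_n(x_k),&0\le k\le n,\\ m'-a_n(x_k),&k>n.\end{cases}$$

These numbers are nonnegative and uniformly bounded, and $c_{n,n+1}=0$. For $x=(w,t)$ define

$$g_n(x)=-\langle v_n,x\rangle+\sup_{k\ge0}c_{n,k}|\chi_k(w)|.$$

The functions $g_n$ are convex and uniformly Lipschitz continuous, with $g_n(0)=0$. By construction,

$$(f_n+g_n)(x_k)=M\quad(k\le n),\qquad(f_n+g_n)(x_k)=m'\quad(k>n).\tag{17}$$

*Step 3: the vector problem.* The maps $F=(f_n)_{n\ge1}$ and $G_0=(g_n)_{n\ge1}$ are continuous from $X$ to $\ell^\infty$. Let $Y$ be the closed linear span of their ranges and of $\mathbf 1=(1,1,\dots)$. This space is separable. The cone $C=Y\cap\ell^\infty_+$ is closed, convex and pointed, and $\mathbf 1\in\operatorname{int}C$. Let $z_n^*$ be the $n$th coordinate functional, which belongs to $C^*$ and has norm one.

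The first-order remainders of the $f_n$ at an increment $y$ are bounded by $\frac\lambda2\|y\|^2$, uniformly in $n$. So $F$ is Fréchet differentiable with derivative $y\mapsto(\langle\nabla f_n(x),y\rangle)_n$. This derivative takes values in $Y$, being a limit of difference quotients, and it is $\lambda$-Lipschitz continuous in $x$.

Let $G=G_0$ on the closed ball of radius $1+\tau$ about $0$, and $G=\infty_C$ elsewhere. All standing hypotheses hold. The problem is complete because the sublevel sets of $H$ are weakly compact.

By (17), $x_{n+1}\in\Omega_n$. Also $H(x_n)\ge_Cm'\mathbf 1$ while $H(0)=0$, so no $x_n$ is weakly efficient. Since $\nabla f_n(x_n)=0$, the function minimized in Step 3 of the algorithm equals, on $\operatorname{dom}G$ and up to a constant,

$$\tfrac12\|x-x_{n+1}\|^2+\sup_{k\ge0}c_{n,k}|\chi_k(w)|.$$

It is nonnegative and vanishes at $x_{n+1}$. Thus Algorithm 1 generates $(x_n)_n$. □

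**Remark 6:** The same construction shows that Theorem 3.1 fails if the assumptions on $\dim X$ and on $(z_n^*)_n$ are both dropped. So [1, Theorem 3.1] also needs an additional hypothesis. Let $\gamma=L=1$, $\beta_n\equiv\beta\in(0,1)$ and $1/(1+2\beta)<r<1$, and in Step 1 take

$$w_n=\sqrt{1-r^2}\,(I-rS)^{-1}\mathbf e_n,\qquad\chi_k(w)=\frac{\langle(I-rS)w,\mathbf e_k\rangle}{\sqrt{1-r^2}},\qquad f_n(w,t)=\tfrac12\langle w,\mathbf e_{n+1}\rangle^2.$$

Then $f_n(w_{n+1+k},t)=\frac12(1-r^2)r^{2k}$ and $\langle\omega_n,w_{n+1+k}\rangle=(1-r)(1-\beta r)r^k$. Hence (16) holds with $m=(1-r)\big(\beta r-\frac{1-r}2\big)>0$. Since $\nabla f_n(x_n+\beta d_n)=0$, Steps 2 and 3, with $\lambda=1$, apply to Algorithm 2.

## 5. Conclusions and further research

For finite-dimensional decision spaces, freely chosen scalarizations and the step size $1/L$, the exact inertia threshold of the Boţ–Grad algorithm on complete problems is $1/\sqrt2$. Without restrictions on the spaces or the scalarizations, and for constant positive inertia, convergence is guaranteed if $\gamma L+3\beta<1$ and can fail if $\gamma L+3\beta>1$. We have not settled the case of equality.

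We do not claim that the constants $\sqrt{2/5}$ and $4/5$ are optimal. For order bounded scalarizations in Hilbert spaces and $\gamma=1/L$, Theorem 2.1(ii) and Proposition 4.1 place the threshold between $\sqrt{2/5}\approx0.632$ and $1/\sqrt2\approx0.707$. Its exact value remains open, as does the best dependence on the dimension of the constant in Proposition 2.1.
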